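# A Sharp, Horizon-Free Limit on Teaching in Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that is unsure what its user wants might hope to overcome her mistakes by interacting with her for longer. The generalized Bellman update of Malik et al. (2018) for Cooperative Inverse Reinforcement Learning (CIRL) ties those mistakes to her Q-values, and hence to the robot's own plan. We ask how much such a human can teach when time is unlimited. If she is Boltzmann-rational, the amount is finite. We prove a sharp bound on the value of every CIRL game with bounded return, independent of the horizon and the number of states. When the human uses two actions to convey one of $2^n$ goals, asking for each bit once is exactly optimal, so no error-correcting scheme helps. With any number of actions, we determine the number of teachable goals to within a factor of five. This number is doubly exponential in her rationality, and the plan that achieves it lets her veto goals instead of naming one. Finally, we find how teaching scales with time for a general class of two-action choice rules.

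## 1. Introduction

Value alignment requires information to pass from a person to a machine, and people make mistakes. Noise alone is usually no obstacle to communication. Over a fixed channel of positive capacity, enough redundancy conveys arbitrarily many bits with arbitrarily small error (Shannon, 1948).

CIRL (Hadfield-Menell et al., 2016) treats alignment as a game in which a human **H** and a robot **R** share a reward that only **H** knows. Malik et al. (2018) extend its Bellman update to humans who choose noisily according to their Q-values. Such a human is not a fixed channel. If **R** adopts a plan that forgives her mistakes, her Q-values move closer together and she makes more of them.

Consider a stripped-down version of their cooking task. **H** wants either soup or a sandwich, she has two signals, and the team earns 1 if **R** serves the right meal. Suppose she is Boltzmann-rational with $\beta=1$. If **R** asks once, it succeeds with probability $0.731$. If her error rate stayed fixed, taking the majority of three answers would raise this to $0.822$. Under the generalized update, it lowers it to $0.726$.

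Majority voting is only one plan among many. We ask what the best plan can achieve, given as much time as it likes. We make three contributions.

**1. A Horizon-Free Bound.** We find a convex transformation of value that turns the Boltzmann update into a linear inequality. It bounds the value of any CIRL game in terms of the value of working with a human who acts uniformly at random. The bound is attained for every $\beta$ and every number of actions.

**2. Optimal Teaching.** With two actions and $2^n$ recipes, we solve the teaching problem exactly for every horizon $T\ge n$. With $k$ actions, we find the number of teachable recipes to within a factor of five. For large $\beta$ its logarithm is asymptotic to $(k-1)\ln\frac{k}{k-1}\cdot e^\beta/\beta$.

**3. Other Models of the Human.** For two-action rules that depend on the gap between Q-values, we determine the teachable information at every horizon, up to constants. It can be bounded, linear in the horizon, or any power in between.

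## 2. Background

### 2.1 CIRL with a Suboptimal Human

A CIRL game has finite sets of world states, robot actions and reward parameters. The human has $k\ge2$ actions. The initial state is fixed, and a parameter $\theta$ is drawn from a prior and shown to **H**. Transitions depend on the state and both actions, but not on $\theta$. The reward $r$ depends on the state and $\theta$. The horizon is finite and the discount is $\gamma\in(0,1]$.

A *plan* $\sigma$ chooses **R**'s action, possibly at random, from the history $h$ of states and actions. Its values are given by the generalized update of Malik et al. (2018, Eq. 4):

$$
\begin{aligned}
Q_a(h,\theta)&=\mathbb E\big[\alpha_\sigma(h',\theta)\mid h,\ a^H=a\big],\\
\alpha_\sigma(h,\theta)&=r(h,\theta)+\gamma\sum_a\pi_H(a\mid Q)\,Q_a(h,\theta).
\end{aligned}\tag{1}
$$

Here $h'$ is the next history, and $\alpha_\sigma=r$ at the horizon. The value $V^*$ of the game is the supremum over plans of the prior average of $\alpha_\sigma$ at the initial history.

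Except in Section 5, **H** is *Boltzmann-rational* with parameter $\beta>0$, meaning $\pi_H(a\mid Q)\propto e^{\beta Q_a}$. The sum in Eq. 1 is then

$$B_\beta(Q)=\frac{\sum_aQ_ae^{\beta Q_a}}{\sum_ae^{\beta Q_a}}.$$

We write $B=B_1$, so that $\beta B_\beta(Q)=B(\beta Q)$.

Since $\beta$ has meaning only relative to the scale of the reward, we fix that scale. Rewards are nonnegative, and from every reachable history, every possible continuation has discounted return at most 1. For returns bounded by $R$, divide rewards by $R$ and replace $\beta$ by $\beta R$.

Let $U^*$ be the value of the same game when **H** acts uniformly at random. Her actions then say nothing about $\theta$, so $U^*$ is the value of an ordinary MDP with the prior-averaged reward.

### 2.2 The Teaching Game

In the *teaching game*, $\theta$ is uniform over $m$ recipes and $\gamma=1$. For $T$ rounds, **H** takes actions that **R** observes and that have no other effect. **R** then serves one recipe. The reward is 1 if that recipe is $\theta$, and 0 otherwise.

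Here $V^*$ is the best probability of success and $U^*=1/m$. A perfectly rational human can teach $k^T$ recipes.

## 3. A Horizon-Free Bound for CIRL

### 3.1 The Veto Map

Suppose one of **H**'s actions has value 0 and all the others have value $x$, in units of $1/\beta$. We call this a *veto round*. Its value is

$$g(x)=g_k(x)=B(x,\dots,x,0)=\frac{x}{1+e^{-x}/(k-1)}.$$

A uniformly random human would retain a fraction $1-1/k$ of the value. We change coordinates so that the Boltzmann human does too. Writing $g^n$ for the $n$th iterate, define

$$\Phi(x)=\lim_{n\to\infty}\Big(\frac{k}{k-1}\Big)^ng^n(x),\qquad\text{so that}\qquad \Phi(g(x))=\Big(1-\frac1k\Big)\Phi(x).\tag{2}$$

The limit exists and is strictly increasing and convex (Lemma 1). Our main technical result is that, in these coordinates, no round favors the Boltzmann human over the random one.

**Theorem 1.** *For all $x_1,\dots,x_k\ge0$,*

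$$\Phi\big(B(x_1,\dots,x_k)\big)\le\frac1k\sum_{i=1}^k\Phi(x_i).$$

*Equality holds for every veto round.*

Proofs are deferred to Appendix A.

### 3.2 Bounding the Value of a Game

For $p\in[0,1]$, let

$$F(p)=\Phi(\beta p)/\Phi(\beta).$$

Theorem 1 has no error term, so it can be applied at every step of an arbitrarily long game.

**Theorem 2.** *In every CIRL game,*

$$F(V^*)\le U^*\le V^*.$$

*For every $k$, $\beta$ and $n$, there is a game with $F(V^*)=U^*=(1-1/k)^n$. Moreover, whatever the number of actions, if $U^*>0$ then*

$$\int_{V^*}^1\frac{e^{\beta v}}{v}\,dv\le\ln\frac1{U^*}.\tag{3}$$

For example, suppose there are $m$ equally likely recipes and each trajectory rewards at most one of them. Then $U^*\le1/m$, so value $p$ requires

$$\ln m\le\int_p^1 \frac{e^{\beta v}}{v}\,dv.$$

This holds for all dynamics, however long the game lasts and whatever questions **R** can ask.

## 4. Optimal Plans for Teaching

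### 4.1 Two Actions

With two actions, vetoing half of the recipes is the same as naming the other half. The simplest plan therefore meets the bound of Theorem 2.

**Theorem 3.** *In the teaching game with $k=2$, $m=2^n$ and any $T\ge n$,*

$$V^*=g^n(\beta)/\beta.$$

*An optimal plan reads **H**'s first $n$ actions as the binary name of the recipe and ignores the rest.*

In the example of Section 1, no plan of any length beats asking once. This covers confirmation questions, sequential tests, codes with feedback and randomized plans.

### 4.2 Any Number of Actions

**The Spelling Plan.** The obvious generalization has **H** spell out her recipe in base $k$. In each round, $k-1$ of her actions are fatal.

**The Veto Plan.** Alternatively, **R** keeps a shortlist, initially of all $m$ recipes, and serves the last one left.

- While the list has $s\ge k$ recipes, **R** assigns disjoint groups of $\lfloor s/k\rfloor$ recipes to the $k$ actions. **H**'s action *deletes* its group.
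- When $2\le s<k$, each of the first $s$ actions deletes one recipe. The other actions repeat the round, up to a fixed limit, after which **R** serves any listed recipe.

This plan takes longer, but each deletion gives **H** at most one way to go wrong.

For $p\in(0,1)$, let $M(p)$ be the largest $m$ for which the teaching game has $V^*\ge p$ at some horizon.

**Theorem 4.** *For all $k$, $m$ and $\beta$, the veto plan with a large enough repetition limit gives every recipe a success probability $v$ with $F(v)\ge1/(5m)$. Consequently,*

$$\Big\lfloor\frac1{5F(p)}\Big\rfloor\le M(p)\le\frac1{F(p)}.$$

*For fixed $k$ and $p$, as $\beta\to\infty$,*

$$\ln M(p)\sim(k-1)\ln\Big(\frac k{k-1}\Big)\frac{e^\beta}{\beta}.$$

*The largest $m=k^n$ for which spelling succeeds with probability at least $p$ satisfies $\ln m\sim\frac{\ln k}{k-1}\cdot\frac{e^\beta}\beta$.*

Thus, for large $\beta$, vetoing conveys more bits than spelling whenever $k\ge3$. The ratio grows like $k/\ln k$.

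## 5. Beyond Boltzmann Rationality

Eq. 1 allows other choice rules. Take $k=2$, and suppose that when her Q-values differ by $d$, **H** picks the better action with probability $(1+b(d))/2$. We assume only that $b$ is nondecreasing on $[0,1]$, with $b(0)=0$ and $b(1)<1$.

Let $M_T(p)$ be the largest $m$ for which the teaching game with $T\ge 1$ rounds has $V^*\ge p$. Define

$$\Lambda(T)=\sup_{0<d\le1}\ \min\Big\{T\,b(d)^2,\ \frac{b(d)}d\Big\}.$$

**Theorem 5.** *For every such rule, every $T\ge1$ and every $p\in(0,1)$,*

$$\frac{1-p}8\,\Lambda(T)-\ln\frac3{1-p}\ \le\ \ln M_T(p)\ \le\ \max\Big\{\frac{4\Lambda(T)}{1-b(1)},\ \frac{\Lambda(T)+1}p\Big\}.$$

*In particular, as $T\to\infty$:*

1. *$M_T(p)$ is bounded if and only if $b(d)=O(d)$ as $d\to0$.*
2. *$\ln M_T(p)=\Theta(T)$ if and only if $b(0^+)>0$.*
3. *If $b(d)=\Theta(d^{\nu})$ with $0<\nu<1$, then $\ln M_T(p)=\Theta\big(T^{(1-\nu)/(1+\nu)}\big)$.*

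The Boltzmann and probit rules fall in the first class. The $\epsilon$-greedy rule falls in the second.

## 6. Related Work

**CIRL.** The closest work is that of Malik et al. (2018), whose model we study, and of Fisac et al. (2017), who introduced a pedagogic Boltzmann human into CIRL. Both compute values for particular games. Lazarski and Fisac (2026) identify games in which one pedagogic action reveals the goal in the limit of perfect rationality. Ananthakrishnan et al. (2026) prove that optimal assistance is hard to approximate. Our limit concerns finite $\beta$ and holds with unlimited computation. We know of no earlier horizon-free bound on teaching in this model.

**Assisting Noisy Humans.** Emmons et al. (2024) show that an optimal assistant may withhold information from a Boltzmann human. Heitzig and Potham (2025), working with a different objective, study menu sizes and requests for confirmation. Their analysis of confirmation uses an $\epsilon$-greedy human and finds that a patient one is asked repeatedly, in contrast to Theorem 3.

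**Committees.** The idea that redundancy weakens the incentive to be accurate is familiar from voting with costly information. Koriyama and Szentes (2009) show that the optimal committee has bounded size. Martinelli (2006) shows that aggregation in large elections depends on the cost of information near zero, which parallels the role of $b$ near zero in Theorem 5. Those papers concern many voters and a binary decision. In game-theoretic terms, our human plays an agent quantal response (McKelvey and Palfrey, 1998).

**Techniques.** The function $\Phi$ is the linearizing coordinate of Koenigs (1884). Controlling a long process through a sharp one-step inequality is the method of Burkholder (1984), and we compare curvatures as in Pratt (1964). The upper bound in Theorem 5 compares the update with a log-average-exponential, the mellowmax operator of Asadi and Littman (2017). The lower bound uses random coding, and treats accuracy as a cost per symbol in the spirit of Verdú (1990).

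## 7. Discussion

### 7.1 How Restrictive Is the Limit?

Table 1 evaluates Eq. 3 for four equally likely, mutually exclusive recipes. For comparison, it lists the values that Fisac et al. (2017) report in their four-recipe domain.

| | $\beta=1$ | $\beta=2.5$ | $\beta=5$ |
|---|---|---|---|
| Reported value | 0.292 | 0.703 | 0.973 |
| Upper bound for any game with $U^*\le1/4$ | 0.52 | 0.88 | 0.991 |

*Table 1. Reported values, and the bound of Eq. 3 rounded up.*

Even at $\beta=5$, Eq. 3 allows fewer than 18 bits to be taught with 90% success. Because $\beta$ enters only through its product with the reward scale, raising the stakes relaxes the limit exponentially. Adding time does not relax it at all.

### 7.2 Which Model Describes People?

Malik et al. test both Boltzmann and $\epsilon$-greedy humans. The two models can be tuned to agree on a single binary question. By Theorem 5, one can nevertheless teach only finitely many bits, while the other teaches at a positive rate. Our results do not say which is closer to human behavior. They do suggest a test: measure whether people become less accurate when told that the robot will correct their errors.

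Two mathematical questions remain open. One is the exact optimal plan outside the cases of Theorem 3. The other is the extension of Theorem 5 to more than two actions.

## Appendix

## A. Proofs

### A.1 Properties of the Veto Map

Put $\kappa=1/(k-1)\in(0,1]$. For $x\ge0$, write

$$\rho(x)=\frac{e^x}{e^x+\kappa}\ge\frac12,\qquad g(x)=x\rho(x),\qquad D(x)=x-g(x).$$

Direct calculation gives

$$g'=\rho(1+D),\qquad D'=(1-\rho)(1-g),\qquad De^x=\kappa g,\qquad De^D=\kappa ge^{-g}.\tag{4}$$

So $g$ is an increasing bijection of $[0,\infty)$ with $g(x)<x$ for $x>0$, and its iterates tend to 0.

Let $\xi_1=g^{-1}(1)$ and $\xi_2=g^{-1}(\xi_1)$. By Eq. 4, $D$ is largest at $\xi_1$, where it equals $D_*=\xi_1-1$. Since $D_*e^{D_*}=\kappa/e<0.3e^{0.3}$, we have $D_*<0.3$. We also have

$$D(y)\ge e^{-t}D(x)\qquad\text{for }y\ge x,\quad t=g(y)-g(x).\tag{5}$$

Indeed, the last identity in Eq. 4 gives $D(y)e^{D(y)}\ge e^{-t}D(x)e^{D(x)}$. The right side is at least $ze^z$ for $z=e^{-t}D(x)$, and $ze^z$ is increasing for $z\ge0$.

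**Lemma 1.** *The limit in Eq. 2 exists and is smooth on $[0,\infty)$, with $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi'>0$. Put $A=\Phi''/\Phi'-2$. Then:*

1. *$\Phi'(x)/\Phi(x)\le e^x/x$ for $x>0$.*
2. *$A\ge0$.*
3. *$A(c+x)\ge A(x)$ for $c\ge0$ and $0\le x\le\xi_1$.*

*Proof.* We use Koenigs' theorem (see Milnor, 2006, Theorem 8.2 and its proof). If $f$ is holomorphic near 0, $f(0)=0$ and $0<|f'(0)|<1$, then $f^n/f'(0)^n$ converges uniformly near 0. The limit is holomorphic, vanishes at 0, and has derivative 1 there.

This applies to $g$, since $g'(0)=1/(1+\kappa)=1-1/k$. Some iterate of $g$ maps any given bounded interval of $[0,\infty)$ into any given neighborhood of 0. Hence the limit exists everywhere and satisfies $\Phi=(1+\kappa)^n\,\Phi\circ g^n$. This identity gives smoothness and $\Phi'>0$.

*Part 1.* Let $w(x)=xe^{-x}\Phi'(x)/\Phi(x)$. By Eqs. 2 and 4,

$$w(x)=(1+D(x))\,e^{-D(x)}\,w(g(x))\le w(g(x)).$$

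Iterating gives $w(x)\le w(0^+)=1$.

*Part 2.* Differentiating Eq. 2 twice gives

$$A(x)=N(x)+g'(x)A(g(x)),\qquad N=\frac{g''}{g'}+2g'-2=D\Big(2\rho-\frac1{1+D}\Big)\ge0.\tag{6}$$

Since $(g^n)'(x)\to0$ and $A$ is bounded near 0,

$$A(x)=\sum_{n\ge0}(g^n)'(x)\,N(g^n(x))\ge0.\tag{7}$$

*Part 3.* We first show that $g'$ and $N$ are nondecreasing on $[0,\xi_2]$. On this interval $g\le\xi_1<1.3$, so

$$g''=\rho(1-\rho)(2+D-g)\ge0.$$

Next,

$$N'=(1-\rho)\Big[2\rho D+(1-g)\Big(2\rho-\frac1{(1+D)^2}\Big)\Big].$$

On $[0,\xi_1]$ both terms in the bracket are nonnegative. On $[\xi_1,\xi_2]$ we have $0\le g-1\le D_*$, so Eq. 5 gives $D\ge e^{-0.3}D_*\ge0.74D_*$. Also,

$$0\le2\rho-\frac1{(1+D)^2}\le2\rho\Big(1-\frac1{2\cdot1.3^2}\Big)\le2\rho\cdot0.71.$$

The bracket is therefore at least $2\rho D_*(0.74-0.71)>0$.

Each term of Eq. 7 is now a product of nonnegative, nondecreasing functions on $[0,\xi_2]$. So $A$ is nondecreasing there.

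For $x\ge\xi_1$ we have $g'=1-D'\ge1$, and Eq. 6 gives $A(x)\ge A(g(x))$. The orbit of any $x>\xi_2$ first enters $[0,\xi_2]$ at a point of $(\xi_1,\xi_2]$. Hence $A(x)\ge A(\xi_1)$ for all $x\ge\xi_1$. Together with monotonicity on $[0,\xi_1]$, this proves Part 3. ∎

**Lemma 2.** *Let $y>0$ and $c\ge0$, and suppose that $c=0$ or $y\le\xi_1$. Put $\Psi(x)=\Phi(c+x)$ and $S(x)=(x-g(y))e^x$. Then $\Psi'/\Phi'$ is nondecreasing on $[0,y]$, and*

$$\frac{\Psi(x)-\Psi(y)}{\Psi'(y)}\ge\frac{S(x)-S(y)}{S'(y)}\qquad\text{for all }x\ge0.\tag{8}$$

*Proof.* The logarithmic derivative of $\Psi'/\Phi'$ is $A(c+x)-A(x)$, so the first claim follows from Lemma 1. By Eq. 4,

$$S(y)=\kappa g(y),\qquad S'(y)=(1+D(y))e^y=g'(y)(e^y+\kappa)>0.$$

*The case $x\ge y$.* Since $\Psi''/\Psi'\ge2$,

$$\frac{\Psi'(x)}{\Psi'(y)}\ge e^{2(x-y)}\ge e^{x-y}\Big(1+\frac{x-y}{1+D(y)}\Big)=\frac{S'(x)}{S'(y)}.$$

Integrating from $y$ gives Eq. 8.

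*The case $x<y$.* The first claim gives $\Psi'(z)/\Psi'(y)\le\Phi'(z)/\Phi'(y)$ for $z\le y$. It therefore suffices to treat $c=0$. That is, we must show $J(x,y)\le K(x,y)$ for all $0\le x<y$, where

$$J(x,y)=\frac{\Phi(y)-\Phi(x)}{\Phi'(y)},\qquad K(x,y)=\frac{S(y)-S(x)}{S'(y)}.$$

Let $\varphi(t)=(1-e^{-t})/t=\int_0^1e^{-tu}du$, which is convex and decreasing with $\varphi(0)=1$. Substituting the formula for $g$ gives two expressions for $K$:

$$K(x,y)=\frac{(e^x+\kappa)\,(g(y)-g(x))}{(e^y+\kappa)\,g'(y)}=(y-x)\,\frac{e^x+\kappa+\kappa x\,\varphi(y-x)}{e^y+\kappa+\kappa y}.\tag{9}$$

Put $w=g(x)$ and $v=g(y)$. By Eq. 2, $J(w,v)=g'(y)J(x,y)$. We will show that

$$K(w,v)\le g'(y)K(x,y).\tag{10}$$

Then $J/K$ does not decrease when $g$ is applied to both arguments. As both arguments tend to 0, $J/K\to1$, by the mean value theorem and the second expression in Eq. 9. So Eq. 10 implies $J\le K$.

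To prove Eq. 10, put $t=v-w$, $\delta=D(x)$ and $\Delta=D(y)$. Use the second expression in Eq. 9 on the left and the first on the right. Eq. 10 becomes

$$\frac{e^w+\kappa+\kappa w\,\varphi(t)}{e^x+\kappa}\le\frac{e^v+\kappa+\kappa v}{e^y+\kappa}.$$

We have $\kappa w=\delta e^x$ and $e^x-e^w=\delta e^x\varphi(\delta)$, and likewise for $v$, $y$ and $\Delta$. Subtracting 1 from both sides leaves

$$\rho(x)\,\delta\,\big(\varphi(t)-\varphi(\delta)\big)\le\rho(y)\,\chi(\Delta),\tag{11}$$

where $\chi(z)=z(1-\varphi(z))=z-1+e^{-z}$. The function $\chi$ is nonnegative and increasing, while $\chi(z)/z^2=\int_0^1(1-u)e^{-zu}du$ is decreasing.

If $t\ge\delta$, the left side of Eq. 11 is at most 0. If $t<\delta$, then

$$\delta\big(\varphi(t)-\varphi(\delta)\big)\le\Big(1-\frac t\delta\Big)\chi(\delta)\le e^{-2t}\chi(\delta)\le\chi(e^{-t}\delta)\le\chi(\Delta).$$

These four steps use, in order, convexity of $\varphi$, the bound $\delta<1/2$, monotonicity of $\chi(z)/z^2$, and Eq. 5. Since $\rho(x)\le\rho(y)$, Eq. 11 follows. ∎

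### A.2 Proof of Theorem 1

Equality for veto rounds is Eq. 2. For the inequality, let $v=B(x_1,\dots,x_k)$, and order the entries so that $c=x_k$ is the smallest. If $v=c$, all entries are equal and there is nothing to prove. Assume $v>c$.

*Case 1: $c=0$ or $v-c\le1$.* Put $y=g^{-1}(v-c)$, so that Lemma 2 applies, and put $z_i=x_i-c$. Subtracting a constant from all entries subtracts it from $B$. Hence $B(z)=g(y)$, which says that $\sum_iS(z_i)=0$.

Since $S(z_k)=-g(y)=-(k-1)S(y)$, we get $\sum_{i<k}(S(z_i)-S(y))=0$. Summing Eq. 8 over $z_1,\dots,z_{k-1}$ gives

$$\sum_{i=1}^k\Phi(x_i)\ge\Psi(0)+(k-1)\Psi(y).$$

Let $u=g(y)$ and $\mu=\Psi'(u)/\Phi'(u)$. Because $\Psi'/\Phi'$ is nondecreasing on $[0,y]$,

$$(k-1)\big(\Psi(y)-\Psi(u)\big)\ge\mu(k-1)\big(\Phi(y)-\Phi(u)\big)=\mu\,\Phi(u)\ge\Psi(u)-\Psi(0),$$

where the equality is Eq. 2. The last two displays give $\sum_i\Phi(x_i)\ge k\Psi(u)=k\Phi(v)$.

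*Case 2: $c>0$ and $v-c>1$.* Let $x'$ be obtained by replacing $x_k$ with 0. The function $(t-v)e^t$ is decreasing on $[0,c]$, so

$$\sum_i(x_i'-v)e^{x_i'}\ge\sum_i(x_i-v)e^{x_i}=0.$$

Thus $B(x')\ge v$. Applying Case 1 to $x'$ gives

$$k\Phi(v)\le k\Phi(B(x'))\le\sum_i\Phi(x_i')\le\sum_i\Phi(x_i).\qquad∎$$

### A.3 Proof of Theorem 2

By Lemma 1, $F$ is increasing and convex, with $F(0)=0$ and $F(1)=1$. The derivative of $B_\beta(q)$ in $\beta$ is a variance, so $B_\beta(q)$ is nondecreasing in $\beta$. In particular it is at least the average of $q$, and backward induction gives $U^*\le V^*$.

For $0<L\le1$ and $q\in[0,L]^k$, we have $B_\beta(q)/L=B_{\beta L}(q/L)\le B_\beta(q/L)$. Theorem 1 therefore gives

$$F\big(B_\beta(q)/L\big)\le\frac1k\sum_aF(q_a/L).\tag{12}$$

Fix a plan and $\theta$. At a reachable history $h$, let $\alpha(h)$ be the plan's value with the Boltzmann human, and $u(h)$ its value with the uniform human. We claim that if $L\in(0,1]$ bounds every possible return from $h$, then

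$$F\big(\alpha(h)/L\big)\le u(h)/L.\tag{13}$$

At the horizon, this holds because $F(p)\le p$. At an earlier history with reward $r$, put $L'=\min\{1,(L-r)/\gamma\}$. This bounds every return from the next history. If $L'=0$, then $\alpha(h)=u(h)=r$ and we conclude as at the horizon.

Otherwise, let $u_a$ be the expectation of $u$ at the next history after action $a$. Induction and Jensen's inequality give $F(Q_a/L')\le u_a/L'$. The number $\alpha(h)/L$ is a convex combination of $1$, $B_\beta(Q)/L'$ and $0$, with weights $r/L$, $\gamma L'/L$ and the remainder. Convexity and Eq. 12 give

$$F\Big(\frac{\alpha(h)}L\Big)\le\frac rL+\frac{\gamma L'}L\cdot\frac1k\sum_a\frac{u_a}{L'}=\frac{u(h)}L.$$

This proves Eq. 13. Apply it at the initial history with $L=1$, average over $\theta$ using Jensen's inequality, and take the supremum over plans. The result is $F(V^*)\le U^*$.

By Part 1 of Lemma 1, $\Phi$ grows no faster in logarithm than $\int e^x/x\,dx$, but Eq. 3 needs a bound that is valid for all $k$ at once. We obtain it from the function

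$$\Phi_\infty(x)=x\exp\int_0^x\frac{e^t-1}{t}\,dt.$$

It satisfies $\Phi_\infty'/\Phi_\infty=e^x/x$. Its Taylor coefficients are nonnegative, so it is increasing and convex. We show that it satisfies the inequality of Theorem 1 for every $k$.

Fix $x>0$, and for $v>0$ put $W(v)=\Phi_\infty(v)\big(1+(x-v)e^x/v\big)$. Differentiation gives

$$W'(v)=\Phi_\infty(v)\,\frac{xe^{x+v}}{v}\,\big(\varphi(v)-\varphi(x)\big).$$

Since $\varphi$ is decreasing, $W$ is largest at $v=x$. Hence

$$\Phi_\infty(x)\ge\Phi_\infty(v)\Big(1+\frac{(x-v)e^x}{v}\Big),$$

which also holds at $x=0$. Sum this over $x=x_1,\dots,x_k$ with $v=B(x_1,\dots,x_k)$, the case $v=0$ being trivial. Since $\sum_i(x_i-v)e^{x_i}=0$, we get $\sum_i\Phi_\infty(x_i)\ge k\Phi_\infty(v)$.

The proof of Eq. 13 therefore applies with $F$ replaced by

$$\frac{\Phi_\infty(\beta p)}{\Phi_\infty(\beta)}=\exp\Big(-\int_p^1\frac{e^{\beta v}}v\,dv\Big),$$

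and this gives Eq. 3.

For the equality case, take $\gamma=1$ and a game of $n$ rounds in which **R** has no choices. In each round one of **H**'s actions forfeits a final reward of 1. Then $U^*=(1-1/k)^n$ and $\beta V^*=g^n(\beta)$, so Eq. 2 gives $F(V^*)=U^*$. ∎

### A.4 Proof of Theorem 3

Fix $\theta$ and use the stated plan. After a wrong bit, the value is 0. After $n$ correct bits, it is 1. Each of the $n$ rounds along the correct path is thus a veto round, and the plan has value $v=g^n(\beta)/\beta$.

By Eq. 2, $F(v)=2^{-n}=U^*$. Theorem 2 gives $F(V^*)\le F(v)$, and $F$ is strictly increasing, so $V^*=v$. ∎

### A.5 Proof of Theorem 4

We measure values in units of $1/\beta$. Say that $x$ is *guaranteed* at size $s$ if, for any list of $s$ recipes, some finite plan serves only listed recipes and gives each of them value at least $x$. At size 1, $\beta$ is guaranteed. Branches of unequal length can be padded with ignored rounds, which change no values.

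We use one observation. If one of $j$ entries is 0 and the others are at least $x$, then $B\ge g_j(x)$. Indeed, the other entries have total weight $Z\ge(j-1)e^x$, and $B\ge xZ/(Z+1)$.

*Large rounds.* Let $s\ge k$, and suppose $x$ is guaranteed at size $s-\lfloor s/k\rfloor$. A listed recipe is deleted by at most one action, and every other action gives it value at least $x$. So $g(x)$ is guaranteed at size $s$. By Eq. 2, the round lowers $\ln\Phi$ of the guarantee by $\ell=\ln\frac k{k-1}$.

*Small rounds.* Let $2\le s<k$, and suppose $x$ is guaranteed at size $s-1$. Fix a listed recipe. Its Q-values for the $s$ deleting actions have Boltzmann average $y\ge g_s(x)$.

Let $y_j$ be its value with $j$ repetitions left. Then $y_j$ is a convex combination of $y$ and $y_{j-1}$, with weight at least $1/(ke^\beta)$ on $y$. So $y_j\to y$, and every number below $g_s(x)$ is guaranteed at size $s$.

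Put $v=g_s(x)$. By Part 1 of Lemma 1,

$$\ln\Phi(x)-\ln\Phi(v)\le\int_v^x\frac{e^t}t\,dt\le\frac{(x-v)e^x}v=\frac1{s-1}.$$

So the round lowers $\ln\Phi$ by at most $1/(s-1)$, plus an arbitrarily small amount.

*The total loss.* With $n=\min\{m,k-1\}$, the small rounds lose at most

$$\sum_{s=2}^{n}\frac1{s-1}\le\ln n+0.58,$$

apart from the arbitrarily small amounts.

If $m\ge k$, let $j$ be the number of large rounds. At the start of each, the excess $s-k+1$ is a positive integer. The round lowers it by $\lfloor s/k\rfloor$, which is at least 1 and at least a $1/k$ fraction of the excess.

If $j\ge k$, the excess is at least $k$ when $k$ large rounds remain. Hence $k\le m(1-1/k)^{j-k}$. This inequality also holds if $j<k$, because $m\ge k$. The large rounds therefore lose

$$j\ell\le\ln\frac mk+k\ell=\ln\frac m{k-1}+(k-1)\ell\le\ln\frac m{k-1}+1.$$

In all cases the total loss is at most $\ln m+1.58$, plus an arbitrarily small amount. Since $1.58<\ln5$, the first claim follows. Together with Theorem 2, it gives the bounds on $M(p)$.

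*Asymptotics.* Fix any $\eta>0$ and let $f(x)=x/(1+\eta e^{-x})$. Since $x-f(x)=\eta f(x)e^{-x}$,

$$\eta\,\frac{f(x)}x\,e^{f(x)-x}\le\int_{f(x)}^x\frac{e^t}t\,dt\le\eta.$$

The left side tends to $\eta$ as $x\to\infty$. Hence, as $\beta\to\infty$, the largest $n$ with $f^n(\beta)\ge\beta p$ satisfies

$$n\sim\frac1\eta\int_{\beta p}^\beta\frac{e^t}t\,dt\sim\frac{e^\beta}{\eta\beta}.$$

For $\eta=1/(k-1)$ we have $f=g$, and Eq. 2 gives $n\ell\le-\ln F(p)<(n+1)\ell$. This yields the formula for $\ln M(p)$.

A round of spelling maps $x$ to $B(x,0,\dots,0)$, which is $f(x)$ with $\eta=k-1$. Each such round adds $\ln k$ to $\ln m$, which yields the last claim. ∎

### A.6 Proof of Theorem 5

Write $\Lambda=\Lambda(T)$. A round with Q-values $u\pm d/2$ has value $u+d\,b(d)/2$.

*Upper bound.* Let $\lambda$ be the maximum in the statement. For $d\in[0,1]$, put $b=b(d)$ and $z=\lambda d/2$. We claim that

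$$zb-\ln\cosh z\le\Lambda/T.\tag{14}$$

This is clear for $d=0$. Otherwise, either $Tb^2\le\Lambda$ or $b/d\le\Lambda$.

In the first case, maximizing the left side over all real $z$, with $b$ fixed, gives

$$\frac{1+b}2\ln(1+b)+\frac{1-b}2\ln(1-b)\le b^2\le\frac\Lambda T.$$

In the second case, $z\ge2b/(1-b)$, so $b\le z/(2+z)$. We also have

$$1-\tanh z=\frac2{e^{2z}+1}\le\frac1{(1+z/2)^2}.$$

Integrating gives $\ln\cosh z\ge z^2/(2+z)\ge zb$. This proves Eq. 14.

By Eq. 14, a round with Q-values $Q_1,Q_2$ and value $\alpha$ satisfies

$$e^{\lambda\alpha}\le e^{\Lambda/T}\cdot\tfrac12\big(e^{\lambda Q_1}+e^{\lambda Q_2}\big).$$

Apply this to each of the $T$ rounds, using Jensen's inequality for **R**'s randomization and for the average over $\theta$. With a uniform human, every plan succeeds with probability $1/m$. We obtain

$$e^{\lambda V^*-\Lambda}\le1+(e^\lambda-1)/m.$$

If $V^*\ge p$, the left side is at least $e>2$. Hence $m\le e^\lambda$.

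*Lower bound.* We may assume $\Lambda>0$. Choose $d$ such that $c=b(d)$ satisfies $\min\{Tc^2,c/d\}\ge\Lambda/2$.

Since $b$ is nonnegative and nondecreasing, $\delta\,b(\delta)\ge c(\delta-d)$ for every gap $\delta$. So, whichever action is labeled 1, the value of a round is at least

$$\frac{1+c}2\,Q_1+\frac{1-c}2\,Q_2-\frac{cd}2.\tag{15}$$

Set

$$n=\Big\lfloor\min\Big\{T,\ \frac{1-p}{cd}\Big\}\Big\rfloor,\qquad m=\Big\lceil\frac{1-p}2\,e^{nc^2/4}\Big\rceil.$$

Consider a binary symmetric channel that flips each bit with probability $(1-c)/2$, and draw $m$ independent uniform codewords of length $n$. Apply Markov's inequality to the square root of the likelihood ratio. A given wrong codeword is at least as likely as the transmitted one with probability at most

$$\Big(\frac{1+\sqrt{1-c^2}}2\Big)^n\le e^{-nc^2/4}.$$

So some code has average maximum-likelihood decoding error at most $(m-1)e^{-nc^2/4}\le(1-p)/2$.

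Let **R** apply this decoder to **H**'s first $n$ actions. For each $\theta$, use Eq. 15 in each round, with action 1 being the corresponding bit of $\theta$'s codeword. By backward induction, the value for $\theta$ is at least its probability of correct decoding on the channel, minus $ncd/2$.

Since $ncd/2\le(1-p)/2$, the plan has value at least $p$. Finally, $nc^2\ge(1-p)\Lambda/2-1$ and $2e^{1/4}<3$, which give the stated bound on $\ln m$.

*The three regimes.*

1. As $T\to\infty$, $\Lambda(T)$ increases to $\sup_db(d)/d$. This is finite exactly when $b(d)=O(d)$.
2. If $b(0^+)>0$, letting $d\to0$ shows that $T\,b(0^+)^2\le\Lambda(T)\le T$. If $b(0^+)=0$, then $\Lambda(T)=o(T)$, because $\Lambda(T)\le\max\{T\,b(d_0)^2,1/d_0\}$ for every $d_0\in(0,1]$.
3. If $b(d)=\Theta(d^\nu)$, the two terms defining $\Lambda$ have orders $Td^{2\nu}$ and $d^{\nu-1}$. These balance at $d=T^{-1/(1+\nu)}$, where both equal $T^{(1-\nu)/(1+\nu)}$. ∎
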